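# Instance-by-Instance Limits of Private Participant Selection in Crowdsourced Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensing auction that publishes its winners must hide their costs, because costs reveal locations. We bound what any such auction can achieve on each individual system of public task bundles, when costs are independent, lie in $[0,1]$, and have known distributions. The *saving* of a mechanism is its reduction in expected social cost relative to drawing the winner set from the same distribution without reading the bids. For costs uniform on $\{0,1\}$, we prove that every $\varepsilon$-differentially private mechanism saves at most three times as much as a truthful, $\varepsilon$-private exponential mechanism with the same output distribution. For costs of variance at least $\sigma^2$, the factor is at most $1+2/\sigma^2$. The bound holds for every family of feasible winner sets, and it survives if privacy is weakened to a bound on posterior means. The matching mechanism need not be computationally efficient. We also find the exact limit of the optimal social cost as the number of identically distributed bidders per bundle grows, and we give an instance on which a trusted administrator gains $\Omega(1/\varepsilon)$ times as much as any one-round locally private scheme.**

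## I. Introduction

In crowdsourced spectrum sensing, an administrator pays mobile users to take measurements at prescribed sites. Each user bids a cost for a bundle of sites, and the administrator selects and publishes a set of winners covering all the sites. Costs depend on travel distance, so the published list carries information about where the users are.

Jin and Zhang [1] demonstrated this leak and proposed PriCSS, a truthful, differentially private auction that selects winners one at a time with the exponential mechanism. There are several natural ways to try to lower its social cost. One could use another selection rule, give up truthfulness, or defend only against inference about individual costs. One could also recruit more users, although the simulations in [1] found no benefit from doing so, and its authors conjectured that a larger population dilutes the advantage of cheap bidders.

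A lower bound on one hard instance cannot settle these questions for an administrator who already knows the bundles. This paper gives bounds for every instance. We assume throughout that costs are independent, with known distributions on $[0,1]$. Our contributions are as follows.

- **A bound for every instance (Theorem 1).** For each $\varepsilon$-private mechanism there is a truthful, $\varepsilon$-private exponential mechanism with the same output distribution and at least a $1/\alpha$ fraction of its saving. We have $\alpha\le3$ for costs uniform on $\{0,1\}$, and $\alpha\le1+2/\sigma^2$ when all variances are at least $\sigma^2$. These bounds do not depend on the bundles, the number of participants, or $\varepsilon$. They also hold against mechanisms that protect only posterior means.
- **The limit of competition (Theorem 2).** No $\varepsilon$-private mechanism has expected cost below that of the cheapest cover at certain fixed prices, which are expectiles of the cost distributions. A truthful auction approaches this floor when each bundle has many identically distributed bidders. PriCSS obeys such a floor for every number of participants.
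- **The value of trust (Theorem 3).** On an instance with $n$ bundles of size two and small $\varepsilon$, a trusted administrator beats the best fixed cover by $\Omega(\varepsilon n)$. If each participant sends one locally private report, the gain is $O(\varepsilon^2n+1)$.

Theorem 1 compares savings, which we define in Section IV. It does not approximate the excess cost over the non-private optimum, and it makes no claim about running time.

## II. Related Work

The exponential mechanism is due to McSherry and Talwar [3]. The closest work to ours is by Huang and Kannan [4]. They make it truthful for any base measure, prove its worst-case optimality for particular auctions, and remark that a uniform base measure need not be best. We show that a suitable base measure is within a constant factor of optimal, in expected saving, on every feasible family.

Gupta et al. [6] study set cover with private elements and public costs. With private costs, Sealfon [7] gives worst-case lower bounds for spanning trees and matchings. Hladík and Tětek [8] determine the optimal spanning-tree error on every graph up to a logarithmic factor. Imola, Pagh, and Retschmeier [9] give tight bounds on worst-case graphs, where perturbing each cost separately is optimal. These works measure worst-case excess cost under norm-based adjacency, so their bounds and Theorem 1 do not imply each other. For uniform bits, the inequality in Theorem 2(a) is essentially [9, Theorem 2.4]. That inequality can be far from tight when feasible sets are scarce, a case that Theorem 1 covers.

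Bayesian optimality under differential privacy is known for counts [10], [11], and instance optimality has been studied for estimation [12]. Eilat, Eliaz, and Mu [13] design mechanisms under information constraints. Mir [14] identifies exponential mechanisms with rate–distortion optimizers. Corollary 2 below complements this by bounding *all* private mechanisms in terms of mutual information.

We borrow several tools. Our calibration is Sinkhorn scaling [15], which also underlies the entropy-regularized matchings of [16]. Step 2 of the main proof is the Knott–Smith optimality argument for couplings [17]. Posterior resampling is used to analyze privacy in [18], and the values of couplings are compared with rate–distortion quantities in [19]. Lemma 1 adapts the dual description of expectiles [20]. The example in Theorem 3 follows the domain-wall argument of Imry and Ma [21].

## III. System and Adversary Models

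### A. System Model

There are $m$ sensing subtasks and $n$ participants. Participant $i$ has a public bundle $L_i$ and a private cost $c_i$, normalized to $[0,1]$. In [1], a winner set is feasible if its bundles cover all the subtasks. Unless we say otherwise, we allow any nonempty family $\mathcal F$ of feasible subsets of $\{1,\dots,n\}$.

The costs are independent, with known distributions, means $\bar c_i$, and variances $\sigma_i^2>0$. Independence holds, for example, when participants draw their locations and bundles independently of one another and we condition on the bundles. We call the costs *fair* if each is uniform on $\{0,1\}$.

A mechanism $M$ is a measurable map from bid vectors in $[0,1]^n$ to distributions on $\mathcal F$. Its output is $W$, and $x_i$ is the indicator of $i\in W$. We write $z(W)=\sum_{i\in W}z_i$ and $u_+=\max(u,0)$. Our lower bounds give $M$ the true costs, so they do not assume truthfulness.

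### B. Adversary Model

The adversary observes $W$. As in [1], bids and payments are confidential, and the privacy requirement concerns only $W$.

**Definition 1** ([2]). $M$ is *$(\varepsilon,\delta)$-private* if $\Pr[M(z)\in H]\le e^\varepsilon\Pr[M(z')\in H]+\delta$ for all $H\subseteq\mathcal F$ and all $z,z'$ differing in one coordinate. It is *$\varepsilon$-private* if $\delta=0$.

We also consider a weaker adversary, who knows only the prior and estimates one cost at a time.

**Definition 2.** Given tolerances $\theta_1,\dots,\theta_n\ge0$, the *mean leakage* of $M$ is
$$\Lambda(M)=\sum_i\mathbb E\Big(\big|\mathbb E[c_i\mid W]-\bar c_i\big|-\theta_i\Big)_+ .$$

Zero mean leakage is a mild requirement. For instance, choosing the cheaper of two disjoint sets of $n/2$ fair costs, with random tie-breaking, moves each posterior mean by at most $1/(2\sqrt n)$. This rule is not $\varepsilon$-private for any finite $\varepsilon$.

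## IV. Participant Selection without Bids

Theorem 4 of [1] states a social cost of at most $\gamma\,\mathsf{OPT}+O(\ln n)$, where $\gamma$ bounds the bundle size. Its additive term must in fact grow with $m$. To see this, give each of $m$ subtasks two bidders of its own, with costs $0$ and $1$. Then $\mathsf{OPT}=0$. PriCSS, with internal parameter $\varepsilon'$, hires each expensive bidder independently with probability $1/(1+e^{\varepsilon'})$. Linear losses of this kind are familiar from [7].

We therefore measure how much a mechanism gains by reading the bids. Define its *social cost*, *blind cost*, and *saving* by
$$C(M)=\mathbb E\,c(W),\qquad B(M)=\mathbb E\,\bar c(W),\qquad S(M)=B(M)-C(M). \tag{1}$$
Thus $B(M)$ is the expected cost of drawing a winner set from the output distribution of $M$ independently of the bids. Also, $S(M)=\mathbb E\langle\bar c-c,x\rangle$.

**Problem Formulation.** Let $C^*(\varepsilon)$ be the infimum of $C(M)$ over $\varepsilon$-private mechanisms. Every output distribution can be realized with perfect privacy, and it determines $B(M)$. The problem is thus to bound the saving available for each output distribution.

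## V. What the Winner List Can Reveal

Fix $\varepsilon>0$. The *expectiles* $\tau_i\le\bar c_i\le\tau_i^+$ are the unique solutions of
$$\mathbb E(c_i-\tau_i)_+=e^\varepsilon\,\mathbb E(\tau_i-c_i)_+,\qquad \mathbb E(\tau_i^+-c_i)_+=e^\varepsilon\,\mathbb E(c_i-\tau_i^+)_+ . \tag{2}$$
From now on, the tolerances in Definition 2 are
$$\theta_i=\max\{\bar c_i-\tau_i,\ \tau_i^+-\bar c_i\}.$$
With $u=\mathbb E(\tau_i-c_i)_+$, Eq. (2) gives $\bar c_i-\tau_i=(e^\varepsilon-1)u$ and $\mathbb E|c_i-\tau_i|=(e^\varepsilon+1)u\le1$. Symmetric identities hold for $\tau_i^+$. Using also $u\le\tau_i$, we obtain
$$\theta_i\le\tanh(\varepsilon/2),\qquad \tau_i\ge e^{-\varepsilon}\bar c_i . \tag{3}$$
For fair costs, $\theta_i=\frac12\tanh(\varepsilon/2)$.

**Lemma 1.** *Let $q:[0,1]\to[0,1]$ be measurable, with $q(z)\le e^\varepsilon q(z')+\delta$ for all $z,z'$. Then*
$$\mathbb E[(\tau_i-c_i)q(c_i)]\le\delta/4\quad\text{and}\quad\mathbb E[(c_i-\tau_i^+)q(c_i)]\le\delta/4 .$$

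*Proof:* Let $a=\inf q$, so that $a\le q\le e^\varepsilon a+\delta$. By Eq. (2),
$$\mathbb E[(\tau_i-c_i)q(c_i)]\le(e^\varepsilon a+\delta)\,\mathbb E(\tau_i-c_i)_+-a\,\mathbb E(c_i-\tau_i)_+=\delta\,\mathbb E(\tau_i-c_i)_+ .$$
The last expectation is at most $\mathbb E(\bar c_i-c_i)_+\le\sigma_i/2\le1/4$. The second inequality is symmetric. ■

**Lemma 2.** *Every $(\varepsilon,\delta)$-private mechanism has $\Lambda(M)\le n\delta/2$.*

*Proof:* Let $H$ be the set of outputs on which $\mathbb E[c_i\mid W]<\tau_i$. Let $q(z)$ be the probability of $H$ when $i$ bids $z$ and the other costs are drawn from their distributions. Privacy gives the hypothesis of Lemma 1. By independence,
$$\mathbb E\big(\tau_i-\mathbb E[c_i\mid W]\big)_+=\mathbb E[(\tau_i-c_i)q(c_i)]\le\delta/4 .$$
Likewise, $\mathbb E(\mathbb E[c_i\mid W]-\tau_i^+)_+\le\delta/4$. The $i$th term of $\Lambda(M)$ is at most the sum of these two quantities. ■

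## VI. Participant Selection with Calibrated Weights

### A. Background

Let $\beta>0$, and let $\nu\ge0$ be a nonzero weight function on $\mathcal F$. On bids $z$, the *exponential auction* $\mathcal A_{\nu,\beta}$ outputs $w$ with probability
$$\frac{\nu(w)e^{-\beta z(w)}}{Z(z)},\qquad Z(z)=\sum_{w'\in\mathcal F}\nu(w')e^{-\beta z(w')}. \tag{4}$$
Let $p_i(z)$ be the probability that $i$ wins. We need three standard properties [3], [4].

1. The auction is $\beta$-private. Raising one bid multiplies both the numerator and the denominator in Eq. (4) by factors in $[e^{-\beta},1]$.
2. With the other bids fixed, $p_i$ is identically $0$, identically $1$, or equal to $1/(1+ae^{\beta z_i})$ for some $a>0$.
3. The function $\phi=-\beta^{-1}\ln Z$ is concave, and $\nabla\phi=p$.

Any rule whose winning probabilities $p_i$ are nonincreasing in $z_i$ is truthful in expectation and satisfies voluntary participation, provided the expected payment to $i$ is $z_ip_i(z)+\int_{z_i}^1p_i(u,z_{-i})\,du$ [5]. Exponential auctions are therefore truthful.

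### B. Calibration

We choose the weights so that the auction reproduces a prescribed output distribution $\pi$.

**Algorithm 1** Exponential auction calibrated to $\pi$

1. Before receiving bids, find $g\in\mathbb R^{\operatorname{supp}\pi}$ minimizing
$$G(g)=\mathbb E\ln\sum_{w\in\operatorname{supp}\pi}e^{g_w-\beta c(w)}-\sum_w\pi(w)g_w .$$
2. Set $\nu(w)=e^{g_w}$ on the support of $\pi$, and $\nu(w)=0$ elsewhere.
3. Run $\mathcal A_{\nu,\beta}$ on the bids.

**Lemma 3.** *A minimizer exists. When the costs are drawn from their distributions, the output of Algorithm 1 has distribution $\pi$.*

*Proof:* The function $G$ is smooth and is unchanged when a constant is added to all coordinates. On the closed set $\{\max_wg_w=0\}$ we have $G(g)\ge-\beta n+\sum_w\pi(w)|g_w|$. Hence $G$ has a global minimizer. There, $0=\partial G/\partial g_w=\Pr[W=w]-\pi(w)$. ■

The weights do not depend on the submitted bids. Privacy and truthfulness therefore hold even if the assumed cost distributions are wrong.

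## VII. Performance Analysis

### A. A Bound for Every Instance

We first show that an exponential auction saves on each participant in proportion to its uncertainty about hiring that participant. Put
$$s_i^2=\min_{z\in\operatorname{supp}c_i}\mathbb E(z-c_i)^2\ \ge\ \sigma_i^2,\qquad \kappa_i=\max\big\{s_i^2\tanh(\beta/2),\ \sigma_i^2\beta e^{-\beta}\big\}.$$

**Lemma 4.** *Every exponential auction with parameter $\beta$ satisfies, for each $i$,*
$$\mathbb E[(\bar c_i-c_i)p_i(c)]\ \ge\ \kappa_i\,\mathbb E[p_i(c)(1-p_i(c))].$$

*Proof:* By independence, we may fix the other costs. Let $f$ be the resulting winning probability as a function of the bid, and let $v=f(1-f)$. If $f$ is identically $0$ or $1$, both sides vanish. Otherwise $f(z)=1/(1+ae^{\beta z})$. For independent copies $z,z'$ of $c_i$,
$$\mathbb E[(\bar c_i-z)f(z)]=\tfrac12\,\mathbb E\big[(z-z')(f(z')-f(z))\big]. \tag{5}$$

Let $P=f(z')(1-f(z))$ and $Q=f(z)(1-f(z'))$. Then
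$$P/Q=e^{\beta(z-z')},\qquad P-Q=f(z')-f(z),\qquad P+Q=v(z)+v(z')+(f(z)-f(z'))^2 .$$
In particular, $P-Q=(P+Q)\tanh(\beta(z-z')/2)$. Concavity gives $\tanh(\beta u/2)\ge u\tanh(\beta/2)$ for $u\in[0,1]$, so
$$(z-z')(f(z')-f(z))\ \ge\ \tanh(\beta/2)\,(z-z')^2\,(v(z)+v(z')).$$
Thus Eq. (5) is at least $\tanh(\beta/2)\,\mathbb E[(z-z')^2v(z)]\ge s_i^2\tanh(\beta/2)\,\mathbb Ev(z)$.

For the other term in $\kappa_i$, note that $f'=-\beta v$ and $|(\ln v)'|\le\beta$. Hence Eq. (5) is also at least $\beta\sigma_i^2\min_{[0,1]}v\ge\beta\sigma_i^2e^{-\beta}\,\mathbb Ev(z)$. ■

**Theorem 1.** *Let $\mathcal F$ be any feasible family, let the costs be independent as in Section III, and let $\varepsilon,\beta>0$. For any mechanism $M$, let $\mathcal A$ be the exponential auction with parameter $\beta$ calibrated to the output distribution of $M$. Then $\mathcal A$ is truthful and $\beta$-private, $B(\mathcal A)=B(M)$, and*
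$$S(M)\ \le\ \alpha\,S(\mathcal A)+\Lambda(M),\qquad \alpha=1+\max_i\frac{2\theta_i}{\kappa_i}. \tag{6}$$
*If $M$ is $(\varepsilon,\delta)$-private, then $\Lambda(M)\le n\delta/2$. For $\beta=\varepsilon$ we have $\alpha\le1+2/\min_i\sigma_i^2$. For fair costs,*
$$\alpha\le1+\frac{2\tanh(\varepsilon/2)}{\tanh(\beta/2)},$$
*which equals $3$ when $\beta=\varepsilon$.*

*Proof:* We split the saving of $M$ into a part controlled by concavity and a part controlled by privacy. The saving of $\mathcal A$ bounds both.

*Step 1: coupling.* Draw $c$, and let $W=M(c)$. Given $W$, draw $c'$ independently of $c$ from the conditional distribution of the input of $\mathcal A$ given that $\mathcal A$ outputs $W$. The two output distributions agree by Lemma 3, so $(c',W)$ is distributed as an input–output pair of $\mathcal A$. In particular, $c'$ has the same distribution as $c$, and given $c'$, each $x_i$ is Bernoulli with mean $p_i(c')$. Write
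$$S(M)=\mathbb E\langle\bar c-c,\ p(c')\rangle+\mathbb E\langle\bar c-c,\ x-p(c')\rangle . \tag{7}$$

*Step 2: the first term.* Concavity gives $\phi(c)\le\phi(c')+\langle p(c'),c-c'\rangle$. Since $\mathbb E\phi(c)=\mathbb E\phi(c')$, we get $\mathbb E\langle p(c'),c-c'\rangle\ge0$. Therefore
$$\mathbb E\langle\bar c-c,\ p(c')\rangle\ \le\ \mathbb E\langle\bar c-c',\ p(c')\rangle=S(\mathcal A). \tag{8}$$

*Step 3: the second term.* Let $y_i=\bar c_i-\mathbb E[c_i\mid W]$. The vector $x-p(c')$ is a function of $(W,c')$, and $c$ is independent of $c'$ given $W$. Hence
$$\begin{aligned}
\mathbb E\langle\bar c-c,\ x-p(c')\rangle
&=\sum_i\mathbb E[y_i(x_i-p_i(c'))]\\
&\le\sum_i\theta_i\,\mathbb E|x_i-p_i(c')|+\Lambda(M)\\
&=\sum_i2\theta_i\,\mathbb E[p_i(c')(1-p_i(c'))]+\Lambda(M)\\
&\le(\alpha-1)S(\mathcal A)+\Lambda(M).
\end{aligned} \tag{9}$$
The second line uses $|y_i|\le\theta_i+(|y_i|-\theta_i)_+$ and $|x_i-p_i|\le1$. The last line uses Lemma 4 and $2\theta_i\le(\alpha-1)\kappa_i$.

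Eqs. (7)–(9) prove Eq. (6). The remaining claims follow from Lemma 2, Eq. (3), and the values $s_i^2=\frac12$ and $\theta_i=\frac12\tanh(\varepsilon/2)$ for fair costs. ■

For fair costs, then, dropping truthfulness, allowing any selection rule, and weakening $\varepsilon$-privacy to $\Lambda(M)=0$ can together at most triple the saving.

**Corollary 1.** *With $\alpha$ evaluated at $\beta=\varepsilon$,*
$$\inf_\nu\big[B(\mathcal A_{\nu,\varepsilon})-\alpha S(\mathcal A_{\nu,\varepsilon})\big]\ \le\ C^*(\varepsilon)\ \le\ \inf_\nu\big[B(\mathcal A_{\nu,\varepsilon})-S(\mathcal A_{\nu,\varepsilon})\big].$$
*If all inclusion-minimal feasible sets have the same mean cost $b$, then*
$$b-C^*(\varepsilon)\ \le\ \alpha\big(b-\inf_\nu C(\mathcal A_{\nu,\varepsilon})\big).$$

*Proof:* The lower bound is Eq. (6), and the upper bound holds because $\mathcal A_{\nu,\varepsilon}$ is $\varepsilon$-private. For the last claim, replace each output of $M$ by a fixed minimal feasible subset of it. This preserves privacy, does not raise the cost, and makes $B(M)=b$. Now apply Eq. (6). ■

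With identically distributed costs, the last claim applies to exact covers by bundles of equal size, to perfect matchings, and to matroid bases.

The optimal saving also has an approximate formula without a privacy constraint. Let $I(M)$ be the mutual information between $c$ and $W$, in nats.

**Corollary 2.** *Let the costs be fair, and fix an output distribution $\pi$. Let $V$ be the supremum of $S(M)$ over $\varepsilon$-private mechanisms with output distribution $\pi$. Let $J$ be the supremum of $S(M)-I(M)/\varepsilon$ over all mechanisms with output distribution $\pi$. Then $J\le V\le10J$.*

*Proof:* Let $\mathcal A_\beta$ be calibrated to $\pi$. For any $M$ with output distribution $\pi$, the expected Kullback–Leibler divergence of $M(c)$ from $\mathcal A_\beta(c)$ is
$$I(M)-\beta S(M)+\mathbb E\Big[\ln\frac{\pi(W)}{\nu(W)}+\beta\bar c(W)+\ln Z(c)\Big].$$
The last term does not depend on $M$, so $\mathcal A_\beta$ maximizes $\beta S-I$. Taking $\beta=\varepsilon$ gives $J\le S(\mathcal A_\varepsilon)\le V$.

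Comparison with the mechanism that ignores the bids gives $I(\mathcal A_\beta)\le\beta S(\mathcal A_\beta)$. Thus $J\ge S(\mathcal A_{\varepsilon/2})/2$. Since $\tanh(\varepsilon/2)\le2\tanh(\varepsilon/4)$, Theorem 1 gives $V\le5S(\mathcal A_{\varepsilon/2})\le10J$. ■

### B. The Limit of Competition

Let $\Phi_\varepsilon=\min_{w\in\mathcal F}\sum_{i\in w}\tau_i$. For covers, this value does not change when we add a participant with the same bundle and cost distribution as an existing one.

**Theorem 2.** *Let the costs be independent as in Section III.*

*(a) Every $(\varepsilon,\delta)$-private mechanism has $C(M)\ge\Phi_\varepsilon-n\delta/4$.*

*(b) Let $\mathcal F$ be the family of covers. Suppose the participants split into groups of size at least $k$, each with a common bundle and cost distribution. Then a truthful $\varepsilon$-private auction has expected social cost at most $\Phi_\varepsilon+m(e^\varepsilon-1)/k$.*

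*(c) On the family of covers, PriCSS with internal parameter $\varepsilon'=\varepsilon/(e\ln(e/\delta))$ has expected social cost at least $\Phi_{\varepsilon'}\ge e^{-\varepsilon'}\min_{w\in\mathcal F}\bar c(w)$, for every $n$.*

*Proof:* (a) Let $q_i(z)$ be the probability that $i$ wins with bid $z$, averaged over the other costs. Lemma 1 applies to $q_i$, so
$$C(M)=\sum_i\mathbb E[c_iq_i(c_i)]\ \ge\ \sum_i\tau_i\Pr[i\in W]-n\delta/4\ \ge\ \Phi_\varepsilon-n\delta/4 .$$

(b) Take an inclusion-minimal cover attaining $\Phi_\varepsilon$. It has at most $m$ members, all from different groups. In each of these groups, fix $k$ participants. Give each of them weight $e^\varepsilon$ if the bid is at most the group's expectile $\tau$, and weight $1$ otherwise. Select one participant per group with probability proportional to weight.

Winning probabilities are nonincreasing in the bid, so the rule is truthful. Raising one bid affects only one group, where it multiplies every weight and the total weight by factors in $[e^{-\varepsilon},1]$. The rule is therefore $\varepsilon$-private.

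Consider one group, with a member of cost $c_1$. Let $R\ge k-1$ be the total weight of the other members, and put $a=\mathbb E(c_1-\tau)_+=e^\varepsilon\mathbb E(\tau-c_1)_+\le1$. By symmetry and independence, the winner's expected cost exceeds $\tau$ by
$$ka\,\mathbb E\Big[\frac1{1+R}-\frac1{e^\varepsilon+R}\Big]\le\frac{e^\varepsilon-1}{k}.$$
Summing over the selected groups proves (b).

(c) In each iteration, PriCSS selects a participant with probability proportional to $\exp(-\varepsilon'c_i/|Q_i|)$. Here $Q_i$ is the uncovered part of $L_i$, and participants with $Q_i=\varnothing$ have weight zero. By the proof of (a) and Eq. (3), it suffices to show that $q_i(z)\ge\lambda q_i(z')$ for all $z,z'$, where $\lambda=e^{-\varepsilon'}$.

Fix the other bids. If the other participants cannot cover the subtasks, then $i$ always wins. Otherwise, run PriCSS without $i$. At iteration $j$, let $Z_j$ be the total weight, let $a_j(z)$ be the weight that $i$ would have with bid $z$, and put $h_j(z)=a_j(z)/(a_j(z)+Z_j)$. When $i$ is present, the probability of this same run is multiplied by $\prod_j(1-h_j(z))$. Hence $i$ wins with probability
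$$\mathbb E\Big[1-\prod_j(1-h_j(z))\Big],$$
where the distribution of the run does not depend on $z$.

We have $a_j(z)\ge\lambda a_j(z')$, and so $h_j(z)\ge\lambda h_j(z')$. The function $t\mapsto1-\prod_j(1-th_j(z'))$ is concave on $[0,1]$ and vanishes at $0$. Its value at $\lambda$ is therefore at least $\lambda$ times its value at $1$. Averaging over the run and the other bids proves the claim. ■

By (a) and (b), $C^*(\varepsilon)$ tends to $\Phi_\varepsilon$ as a fixed collection of groups grows. Under our independence assumption, part (c) accounts for the plateau reported in [1].

### C. The Value of a Trusted Administrator

PriCSS and Algorithm 1 both let the administrator see the bids. In a *one-round locally $\varepsilon$-private* mechanism, each participant instead sends a single, independently randomized, $\varepsilon$-private report, and the winners are computed from the reports. This class includes perturbing each cost and then optimizing.

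In the *cycle instance*, $n\ge4$ is even, there are $n$ subtasks, participant $i$ has bundle $\{i,i+1\}$ modulo $n$, and costs are fair. All covers are feasible. The best fixed cover has expected cost $n/4$.

**Theorem 3.** *On the cycle instance:*

*(a) Every one-round locally $\varepsilon$-private mechanism has $C(M)\ge n/4-(\varepsilon^2n+1)/8$.*

*(b) If $\varepsilon\le1/8$ and $n$ is a multiple of $\ell=2\lceil8/\varepsilon\rceil$, then some $\varepsilon$-private exponential auction has expected social cost at most $n/4-\varepsilon n/32$.*

*Proof:* (a) Let $\frac12+Y_i$ be the posterior mean of $c_i$ given the reports. It depends only on the $i$th report. The $Y_i$ are therefore independent and centered, and $|Y_i|\le\frac12\tanh(\varepsilon/2)\le\varepsilon/4$.

A cover has $x_i+x_{i+1}\ge1$ for all $i$. If $D$ indices have $x_i=x_{i+1}=1$, then $|W|=(n+D)/2$. Put $\omega_i=(-1)^i(2x_i-1)$ and $\xi_i=(-1)^iY_i$. The signs $\omega_i$ change at most $D$ times, and
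$$C(M)=\mathbb E\sum_ix_i\big(\tfrac12+Y_i\big)=\frac n4+\mathbb E\Big[\frac D4+\frac12\sum_i\omega_i\xi_i\Big]. \tag{10}$$

Accumulate $\xi_1,\xi_2,\dots$ in a running sum. Whenever its absolute value reaches at least $1/4$, record it and reset it to zero. Let $U_1,U_2,\dots$ be the recorded values. Let $r_i$ be the running sum after step $i$ and any reset, so that $r_0=0$ and $|r_i|<1/4$. Then $\xi_i$ equals $r_i-r_{i-1}$ plus any value recorded at step $i$. Summation by parts gives
$$\Big|\sum_i\omega_i\xi_i\Big|\le\frac14+\frac D2+\sum_j|U_j|\le\frac14+\frac D2+4\sum_jU_j^2 .$$
At step $i$, the sum of the recorded squares and the squared running sum increases by $2r_{i-1}\xi_i+\xi_i^2$. This increment has mean at most $\varepsilon^2/16$, so $\mathbb E\sum_jU_j^2\le\varepsilon^2n/16$. Substituting into Eq. (10) proves (a).

(b) Split the subtasks into consecutive blocks of length $\ell$. The first block is covered by each of the participant sets
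$$P=\{1,3,\dots,\ell-1\},\qquad P'=\{1,\ell-1\}\cup\{2,4,\dots,\ell-2\}.$$
Choose between them with probabilities proportional to $\exp(-\varepsilon(c(\cdot)-\bar c(\cdot)))$, and treat the other blocks independently in the same way. This is an exponential auction with parameter $\varepsilon$.

Let $X=c(P)-c(P')+\frac12$. It is a sum of $d=\ell-3$ independent variables uniform on $\{\pm\frac12\}$, and $P'$ is chosen with probability $\frac12(1+\tanh(\varepsilon X/2))$. The expected cost of the block is thus $\frac\ell4+\frac14-\frac12\mathbb E[X\tanh(\varepsilon X/2)]$. Using $u\tanh u\ge u^2-u^4/3$, $\mathbb EX^2=d/4$, and $\mathbb EX^4\le3d^2/16$, we get
$$\tfrac12\,\mathbb E[X\tanh(\varepsilon X/2)]\ \ge\ \frac{\varepsilon d}{16}\Big(1-\frac{\varepsilon^2d}{16}\Big). \tag{11}$$
Our parameters give $\varepsilon^2d/16\le1/8$, $d\ge125\ell/128$, and $1/4\le\varepsilon\ell/64$. Each block therefore costs at most $\ell/4-\varepsilon\ell/32$ in expectation. ■

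For $n\ge\varepsilon^{-2}$, the gains over the best fixed cover differ by a factor of at least $1/(8\varepsilon)$. By Theorem 2(a), no $\varepsilon$-private mechanism gains more than $\varepsilon n/8$ here, so (b) is optimal within a factor of four.

## VIII. Evaluation on Examples

**Uniform costs.** For costs uniform on $[0,1]$, Eq. (2) gives $\tau_i=1/(1+e^{\varepsilon/2})$ and $\theta_i=\frac12\tanh(\varepsilon/4)$. Since $\sigma_i^2=1/12$, Theorem 1 holds at $\beta=\varepsilon$ with $\alpha\le\min\{13,\,1+3e^\varepsilon\}$. This bound tends to $4$ as $\varepsilon\to0$.

**The constant 3 cannot be lowered below 2.** Take one subtask and two bidders with fair costs. Let $M$ break ties uniformly and otherwise select the expensive bidder with probability $e^{-\varepsilon}/2$. It is $\varepsilon$-private because $2-e^{-\varepsilon}\le e^\varepsilon$, and it saves $(1-e^{-\varepsilon})/4$. The calibrated auction with $\beta=\varepsilon$ has equal weights and saves $\frac14\tanh(\varepsilon/2)$. The ratio is $1+e^{-\varepsilon}$, which tends to $2$.

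**Uniform weights do not suffice.** Let $\varepsilon\le1/8$, take the cycle with $n=2\lceil\varepsilon^{-2}/2\rceil$, and allow only its two exact covers. By Eq. (11) with $d=n$, equal weights on them save at least $1/(20\varepsilon)$.

Now replace participant 1 by $k$ participants with the same bundle and independent fair costs. The previous auction is still available. Under uniform weights on all exact covers, however, the odd bundles are chosen with probability tending to $1$ as $k\to\infty$. The other $n-1$ participants then contribute $o(1)$ to the saving, and by Lemma 1 the $k$ copies contribute at most $\varepsilon/4$. Uniform weights thus lose a factor $\Omega(\varepsilon^{-2})$.

**The parameters of [1].** The simulations there use $\delta=1/4$ and $\varepsilon\in\{0.1,1.5\}$. By Theorem 2(c), the expected normalized cost of PriCSS is then at least 98% and 79%, respectively, of that of the best fixed cover, however many participants with independent costs take part.

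At such a large $\delta$, other mechanisms can escape the floor. In the setting of Theorem 2(b), select uniformly among the four lowest bidders of each chosen group, breaking ties by index. Changing one bid replaces at most one of the four, so this monotone rule is $(0,1/4)$-private. As the groups grow, each winner's expected cost tends to the bottom of its support. Some dependence on $\delta$ in Theorem 2(a) is therefore necessary.

## IX. Conclusions

For independent bounded costs with variances bounded away from zero, a calibrated exponential auction obtains a constant fraction of the saving of every private mechanism, on every feasible family. For fair costs, the best constant in this comparison lies between $2$ and $3$. We also determined the limiting social cost in large markets and showed that one-round local randomization can lose a factor of order $1/\varepsilon$.

Two questions remain open. We do not know whether, for small $\varepsilon$, a parameter $\beta=O(\varepsilon)$ removes the loss against $\varepsilon$-private mechanisms altogether. Calibration and sampling may also take exponential time, and it would be useful to identify the bundle systems on which they can be done efficiently.
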